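# Global Convergence of Intermediate Layer Optimization for Random Deep Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate Layer Optimization (ILO) solves inverse problems by letting the hidden layers of a generator deviate inside an $\ell_1$ ball. Its guarantee concerns the global optimum of a non-convex program. Daras et al. (2021) left open whether a gradient method converges globally, and whether the $\ell_1$ constraint finds sparse deviations. We answer both questions for ReLU generators with Gaussian weights, of any depth $d$, with deviations allowed in all layers at once. A projected gradient form of ILO, with sign flips and pruning, converges linearly from any sparse starting point. It recovers a $k$-dimensional latent code and $s$ arbitrary deviations from $\mathrm{poly}(d)\,(k+s)\log(eP/(k+s))$ measurements, where $P$ is the number of neurons. The guarantee is uniform, tolerates noise and dense deviations, and does not need expanding layers. Under the same conditions the $\ell_1$ and $\ell_0$ solutions coincide, and for this a polynomial dependence on depth is necessary.

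## 1 Introduction

We consider the recovery of a signal from few linear measurements, with a deep generator as the prior. CSGM (Bora et al., 2017) searches for a latent code that fits the measurements, so its accuracy is limited by the range of the generator. ILO (Daras et al., 2021) enlarges the range by adding deviations of small $\ell_1$ norm to hidden layers. Its authors bound the error of the best fit in this *extended range*. They name global convergence as the central theoretical open problem, and suggest attacking it under weight assumptions like those of Hand & Voroninski (2018). They also ask how the $\ell_1$ and $\ell_0$ solutions are related. Some assumption on the weights is needed, since inversion is NP-hard in the worst case (Lei et al., 2019).

The existing theory of random generators does not answer these questions. One can treat a hidden layer of width $p$ as a new input, but that takes more than $p$ measurements, and the purpose of the $\ell_1$ ball is to avoid this cost. Compressed sensing does not apply either, because a hidden deviation reaches the output through nonlinear layers whose activation patterns it changes. Finally, deviations in different layers interact, and an error in a late layer can hide the gradient of all earlier ones.

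### 1.1 Our Contributions

1. We prove global linear convergence for a projected gradient form of ILO (Theorem 1). At fixed depth, the number of measurements is that of classical compressed sensing with $k+s$ nonzero entries. To our knowledge, this is the first polynomial-time guarantee for hidden-layer deviations of a nonlinear generator with fewer measurements than the width of the layer.
2. We show that the algorithm competes with every point of the $\ell_1$-extended range, without knowing the radius (Corollary 1).
3. We prove that $\ell_1$ and $\ell_0$ minimization agree, although the constraint is a deep network (Theorem 2).
4. We show that this agreement can fail until the number of measurements is of order $d^2s\log(n/m)$ (Proposition 1).

## 2 Algorithm

### 2.1 Setting

Let $\phi(x)=\sqrt2\max(x,0)$, applied entrywise. The generator has widths $n_0=k,n_1,\dots,n_d=n$ and weights $W_i\in\mathbb R^{n_i\times n_{i-1}}$. Put $P=\sum_{i=0}^d n_i$. The variable $u=(z,v)\in\mathbb R^P$ consists of a latent code $z\in\mathbb R^k$ and deviations $v=(v_1,\dots,v_d)$ with $v_i\in\mathbb R^{n_i}$. We also write $u_0=z$, $u_i=v_i$ and $u_{\le i}=(u_0,\dots,u_i)$. The extended generator is

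$$h_0=z,\qquad h_i=\phi(W_ih_{i-1})+v_i,\qquad G(u)=h_d .$$

The set $\{G(u):\|v\|_1\le r\}$ contains the extended range of Daras et al. (2021) with radius $r$, wherever the network is split. Taking $v=0$ gives CSGM. Allowing only $v_d$ gives the model of Dhar et al. (2018).

We observe $y\in\mathbb R^m$ and know $A\in\mathbb R^{m\times n}$. Put $\mathrm{res}(u)=\|AG(u)-y\|$ and $F=\frac12\mathrm{res}^2$. Unmarked norms are Euclidean.

For a layer with weights $W$, let $D_x=\sqrt2\,\mathrm{diag}(\mathbf 1\{Wx>0\})$, so that $\phi(Wx)=D_xWx$. Define Jacobians by

$$J_0(u)w=w_0,\qquad J_i(u)w=D_{h_{i-1}(u)}W_iJ_{i-1}(u)w+w_i .$$

We write $\nabla F(u)=J_d(u)^\top A^\top(AG(u)-y)$ for the output of backpropagation.

Let $\Sigma_s=\{u:\|v\|_0\le s\}$. The point $u_{[s]}\in\Sigma_s$ keeps $z$ and the $s$ entries of $v$ of largest magnitude. For $0\le l\le d$, the map $\mathrm{flip}_l$ negates the blocks $u_0,\dots,u_{l-1}$. In particular, $\mathrm{flip}_0$ is the identity.

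### 2.2 Approach

**Algorithm 1 (ILO over all layers).** The inputs are $y$, $s$ and a starting point $u^{(0)}\in\Sigma_s$, for example $0$. Set $T=C_1d^5$, where $C_1$ is an absolute integer constant. Round $j=0,1,\dots$ proceeds as follows.

1. Set $u\leftarrow u^{(j)}$.
2. Repeat $T$ times:
   - **(a)** If $z=0$, set $z\leftarrow(\mathrm{res}(u)/T,0,\dots,0)$.
   - **(b)** For each $l=0,\dots,d$, compute $x=\mathrm{flip}_l(u)-\nabla F(\mathrm{flip}_l(u))$. Let $\lambda$ be the $(2s+1)$-th largest magnitude of $x$ among the deviation coordinates where $u$ vanishes. Form a candidate by soft-thresholding all deviation coordinates of $x$ at level $\lambda$.
   - **(c)** Replace $u$ by the candidate with the smallest residual.
3. Set $u^{(j+1)}\leftarrow u_{[s]}$.

Soft-thresholding is the projection onto a ball $\{\|v\|_1\le r\}$. Step (b) is therefore a projected gradient step, with the largest radius that lets at most $2s$ new neurons deviate. A round costs $O(d^6)$ forward and backward passes.

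The algorithm keeps the model, the squared loss and the $\ell_1$ projections of ILO. It departs from the original schedule in three ways.

- All layers are updated together.
- The radius is read from the data, and each round ends by pruning, as in CoSaMP (Needell & Tropp, 2009).
- Sign flips are tried. They extend the negation check of Huang et al. (2021), which deals with the spurious stationary point that is already present when $v=0$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. The entries of $W_i$ are $\mathcal N(0,1/n_i)$, those of $A$ are $\mathcal N(0,1/m)$, and all are independent. We also allow $A=I$. Fix an integer $1\le s\le P-k$ and assume that

$$\min(m,n_1,\dots,n_d)\ \ge\ C_0\,d^{42}N,\qquad N=(k+s)\log\frac{eP}{k+s},\tag{1}$$

where $C_0$ is an absolute constant. Nothing is assumed about the ratios of consecutive widths, and $m$ may be far smaller than all of them. We measure the distance to sparsity by

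$$\mathrm{tail}_s(u)=\|u-u_{[s]}\|_2+\|u-u_{[s]}\|_1/\sqrt s\ \le\ 2\|v\|_1/\sqrt s .$$

### 3.2 Global convergence

**Theorem 1.** *Assume (1). With probability at least $1-e^{-N}$, the following holds for all $u^*\in\mathbb R^P$, all $y$, all $u^{(0)}\in\Sigma_s$ and all $j$. Both $\|u^{(j)}-u^*\|$ and $\frac12\|G(u^{(j)})-G(u^*)\|$ are at most*

$$2^{-j}\|u^{(0)}-u^*\|+Cd^8\,\|y-AG(u^*)\|+Cd^9\,\mathrm{tail}_s(u^*).$$

If $u^*\in\Sigma_s$ and there is no noise, the last two terms vanish. The iterates then converge to the true latent code and the true deviations. The deviations may have any size and may be chosen with knowledge of the weights and of $A$.

For signals outside the model we obtain an algorithmic counterpart of the main theorem of Daras et al. (2021).

**Corollary 1.** *Assume (1). Let $x\in\mathbb R^n$ and $\bar u=(\bar z,\bar v)$ be independent of $A$, with $\|\bar v\|_1\le r$. Let $y=Ax+\eta$ and $u^{(0)}=0$. With probability at least $1-e^{-N}-e^{-cm}$,*

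$$\|x-G(u^{(j)})\|\le Cd^8\big(\|x-G(\bar u)\|+\|\eta\|\big)+Cd^9\frac r{\sqrt s}+2^{1-j}\|\bar u\|.$$

This follows from Theorem 1 with $u^*=\bar u$, since $\|A(x-G(\bar u))\|\le2\|x-G(\bar u)\|$ with probability $1-e^{-cm}$.

**Remark 1 (Comparison with the ILO bound).** Daras et al. take $r=K\delta/L_2$, where $L_2$ is the Lipschitz constant of the layers after the split. With $s=\lceil K^2\rceil$ we use $O_d((k+K^2)\log P)$ measurements, and our additive error is $O_d(\delta/L_2)$. Their additive error carries a factor $\sqrt p/K$ and is proved for an exact minimizer. On the other hand, their result covers every Lipschitz generator and has no factor of $d$ on the representation error.

**Remark 2 (Parameter scaling).** Signals with only $v_d\neq0$ form an ordinary sparse recovery problem. Once $s$ is large in terms of $d$, the Gelfand widths of the $\ell_1$ ball force $m\gtrsim_d s\log(n/s)$ (Garnaev & Gluskin, 1984). So at fixed depth the measurement bound has the optimal order when $s\ge k$ and the widths are $O(n)$. We have not optimized the exponent 42.

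**Remark 3 (Inpainting).** Observing a fixed set of $m$ pixels and rescaling by $\sqrt{n/m}$ gives a network of the same kind, with last width $m$ and $A=I$. Under (1), the latent code and the hidden deviations can thus be recovered from any fixed set of $m$ pixels.

### 3.3 The $\ell_1$ and $\ell_0$ solutions

**Theorem 2.** *On the event of Theorem 1, all $u,u^*\in\mathbb R^P$ with $\|v\|_1\le\|v^*\|_1$ satisfy*

$$\|u-u^*\|\le Cd^{3/2}\|AG(u)-AG(u^*)\|+Cd^{5/2}\,\mathrm{tail}_s(u^*).$$

*In particular, every $u^*\in\Sigma_s$ is the unique minimizer of $\|v\|_1$, and the unique minimizer of $\|v\|_0$, subject to $AG(u)=AG(u^*)$.*

The dependence on depth cannot be removed.

**Proposition 1.** *Let the widths satisfy (1). Let $A$ be Gaussian, with $2m\le n$ and $m\le c\,d^2s\log(n/m)$. With probability at least $1-e^{-N}-2e^{-cm}$, some $u^*\in\Sigma_s$ does not minimize $\|v\|_1$ subject to $AG(u)=AG(u^*)$.*

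### 3.4 Sketch of the proof

At infinite width the loss is a quadratic minus a convex function of $u$. A unit gradient step therefore always descends, but the gradient in an early layer can be exponentially small in $d$. The central step is to show that the full gradient is nevertheless large, possibly after a flip. We follow the backpropagated error through the layers. Wherever it is much larger than the gradient, the angle between the true and the current activations must shrink almost as fast as in a network without deviations. This gives a Polyak–Łojasiewicz inequality with constant $cd^{-4}$ (Lemma 2).

To pass to finite width, we count activation patterns on sparse inputs. The resulting errors are proportional to $\|u-u^*\|$, so one argument covers the global and the local phase (Lemma 4). The choice of radius keeps all iterates sparse.

Counting is not available for the dense points of the $\ell_1$ ball. There we track the Gaussian complexity of the perturbations. The usual contraction principle loses $\sqrt2$ per layer, which is exponential in depth. Gordon's comparison theorem and a scalar inequality reduce this factor to almost one (Lemma 6).

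**Related Work:** Hand & Voroninski (2018) described the landscape for $v=0$, and Huang et al. (2021) proved convergence. The expansion assumption was weakened by Daskalakis et al. (2020) and removed by Joshi et al. (2021) and Cocola (2022). Cocola's result is the closest to ours. It treats $v=0$ and needs the layers to concentrate to accuracy $d^{-90}$, where we need $d^{-18}$. We borrow from it the idea of requiring concentration only on the subspaces that the network reaches.

Daras et al. (2022) prove mixing of Langevin dynamics in the CSGM setting. This applies to a hidden layer regarded as the input, with measurements proportional to its width. Dhar et al. (2018) give recovery bounds for sparse deviations in the output. Gunn et al. (2022) analyze ILO for a two-layer linear network with at least as many measurements as hidden neurons.

For $v=0$, Matzberger & Prochno (2026) find the exact lower Lipschitz constant of the infinite-width network. Our Lemma 1 gives a weaker constant but allows deviations. The growth of Gaussian complexity through random layers was studied by Giryes et al. (2016) and Dirksen et al. (2022).

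## 4 Conclusions and Future Work

For random ReLU generators, sparse deviations in hidden layers can be found by projected gradient steps at the compressed sensing rate, and the $\ell_1$ ball is an exact relaxation of sparsity. Our theorems do not cover the original layer-by-layer schedule with fixed radii. They also do not cover trained or convolutional weights. The best exponent of $d$ remains open. For the $\ell_1$ program, the exponent in the number of measurements lies between 2 and 42.

## 5 Appendix

For a bounded set $E$, let $\mathrm{rad}(E)=\sup_{e\in E}\|e\|$. Let $\mathcal G(E)=\mathbb E\sup_{e\in E}\langle\gamma,e\rangle$, where $\gamma$ is standard Gaussian. Standard Gaussian estimates, symmetrization and the Sauer–Shelah lemma are used as in Vershynin (2018).

### 5.1 Proofs

#### 5.1.1 The loss at infinite width

For $|\Gamma|\le\mu$ define

$$\mathcal K(\mu,\Gamma)=\max_{0\le\vartheta\le\pi}\Big\{\frac{\sin\vartheta}{\pi}\mu+\Big(1-\frac\vartheta\pi\Big)\Gamma\Big\},\qquad \kappa(\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

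If $\Gamma=\mu\cos\theta$, the maximum is attained at $\vartheta=\theta$ and equals $\mu\kappa(\theta)$. This is the kernel of Cho & Saul (2009). It is nondecreasing and 1-Lipschitz in each argument, and

$$\max(0,\Gamma)\le\mathcal K(\mu,\Gamma)\le\mu,\qquad \mathcal K(\mu,-\Gamma)=\mathcal K(\mu,\Gamma)-\Gamma .$$

We have $\kappa(\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$, and $\cos\theta<\kappa(\theta)<1$ on $(0,\pi]$. By continuity,

$$c\le(1-\kappa(\theta))^{-1/2}-(1-\cos\theta)^{-1/2}\le C\qquad(0<\theta\le\pi).\tag{2}$$

Fix $u^*$, and put $\Delta=u-u^*$, $a_i=\|u_{\le i}\|$ and $b_i=\|u^*_{\le i}\|$. Define

$$\Gamma_0=\langle z,z^*\rangle,\qquad\Gamma_{i+1}=\mathcal K(a_ib_i,\Gamma_i)+\langle u_{i+1},u^*_{i+1}\rangle,$$

$$f(u)=\tfrac12\big(a_d^2+b_d^2\big)-\Gamma_d .$$

By induction $|\Gamma_i|\le a_ib_i$. The function $f$ is continuous in $(u,u^*)$, and we assume $z,z^*\ne0$ in the rest of this subsection. Write $\Gamma_i=a_ib_i\cos\theta_i$ with $\theta_i\in[0,\pi]$, and set

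$$\alpha_i=\prod_{j=i}^{d-1}\Big(1-\frac{\theta_j}\pi\Big),\qquad\beta_i=\sum_{j=i}^{d-1}\alpha_{j+1}\frac{b_j\sin\theta_j}{\pi a_j},\qquad g_i(u)=(1-\beta_i)u_i-\alpha_iu_i^* .$$

Unroll the recursion, with a free angle $\vartheta_i$ in each layer. This writes $\Gamma_d$ as a maximum of functions of $u$, each of which is linear plus a nonnegative combination of the norms $\|u_{\le i}\|$. Hence $\Gamma_d$ is convex in $u$. The maximum is attained at $\vartheta_i=\theta_i$, so $u-g(u)$ is a subgradient. Consequently, for every $u'$,

$$f(u')\le f(u)-\tfrac12\|g(u)\|^2+\tfrac12\|u'-(u-g(u))\|^2 .\tag{3}$$

**Lemma 1.** *We have $\|\Delta\|^2\le Cd^3f(u)$. Moreover, $a_i^2+b_i^2-2\Gamma_i\le\|\Delta\|^2$ for every $i$.*

*Proof.* Let $Q_i=a_ib_i-\Gamma_i$ and $L_i=\mathcal K(a_ib_i,\Gamma_i)-\Gamma_i$, so that $0\le L_i\le Q_i$. The recursion gives

$$a_i^2+b_i^2-2\Gamma_i=\|\Delta_{\le i}\|^2-2\sum_{l<i}L_l .$$

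This proves the second claim, and it shows that $\|\Delta\|^2\le2f+2\sum_{l<d}Q_l$.

By Cauchy–Schwarz, $Q_{i+1}\ge a_ib_i(1-\kappa(\theta_i))$. Suppose $Q_l>0$. For $i\ge l$ we have $a_ib_i\ge Q_l/2$, so (2) gives $Q_{i+1}^{-1/2}\le Q_i^{-1/2}+CQ_l^{-1/2}$. Thus $Q_l\le Cd^2Q_d\le Cd^2f$. ∎

**Lemma 2.** *There is an absolute constant $c_0>0$ such that one of the points $\tilde u=\mathrm{flip}_l(u)$ satisfies*

$$f(\tilde u)\le f(u)\qquad\text{and}\qquad f(\tilde u)-\tfrac12\|g(\tilde u)\|^2\le(1-c_0d^{-4})f(u).$$

*Proof.* Define $\eta\ge0$ by letting $\eta^2/2$ be the maximum of $f(u)-f(\tilde u)+\frac12\|g(\tilde u)\|^2$ over the flips with $f(\tilde u)\le f(u)$. Then $\|g(u)\|\le\eta$. We must show that $f(u)\le Cd^4\eta^2$.

*Step 1: the backpropagated error.* Put $\sigma(\theta)=\sqrt{1-\kappa(\theta)^2}$ and

$$X_i=(1-\beta_i)a_i-\alpha_ib_i\cos\theta_i,\qquad Y_i=\alpha_ib_i\sin\theta_i,\qquad Z_i=\alpha_{i+1}b_i\,\sigma(\theta_i).$$

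The definitions of $\alpha_i$ and $\beta_i$ give, for $i<d$,

$$X_i=(1-\beta_{i+1})a_i-\alpha_{i+1}b_i\kappa(\theta_i).\tag{4}$$

Now expand $X_i^2+Y_i^2=(1-\beta_i)^2a_i^2-2(1-\beta_i)\alpha_i\Gamma_i+\alpha_i^2b_i^2$, and use (4) and the recursion for $\Gamma$. We obtain $X_0^2+Y_0^2=\|g_0\|^2$, $X_d^2+Y_d^2=2f$, and

$$X_{i+1}^2+Y_{i+1}^2=X_i^2+Z_i^2+\|g_{i+1}\|^2,\qquad a_{i+1}X_{i+1}=a_iX_i+\langle g_{i+1},u_{i+1}\rangle .$$

Since $a_{i+1}^2=a_i^2+\|u_{i+1}\|^2$, the last identity yields $X_{i+1}^2\le X_i^2+\|g_{i+1}\|^2$. So the numbers $\delta_i=Y_{i+1}^2-Z_i^2$ are nonnegative, and

$$|X_i|\le\|g\|,\qquad Y_0^2+\sum_{i<d}\delta_i\le\|g\|^2\le\eta^2 .\tag{5}$$

It remains to prove that $Y_d\le Cd^2\eta$.

*Step 2: obtuse angles.* Suppose $l<d$ and $\cos\theta_l<0$. We claim that

$$B:=\alpha_{l+1}b_l|\cos\theta_l|\le\eta .\tag{6}$$

Let $\tilde u=\mathrm{flip}_{l+1}(u)$, and mark its quantities with tildes. The norms $a_i$ are unchanged. Since $\mathcal K(\mu,\Gamma)\ge\Gamma$, we have $\Gamma_l\ge\langle u_{\le l},u_{\le l}^*\rangle$ and $\tilde\Gamma_l\ge-\langle u_{\le l},u^*_{\le l}\rangle$. Hence $\tilde\Gamma_l\ge-\Gamma_l=|\Gamma_l|$. It follows that $\kappa(\tilde\theta_l)\ge|\cos\theta_l|$ and $\tilde\Gamma_{l+1}-\Gamma_{l+1}\ge|\Gamma_l|$.

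For $i>l$, taking $\vartheta=\theta_i$ in the definition of $\mathcal K$ gives

$$\tilde\Gamma_{i+1}-\Gamma_{i+1}\ge(1-\theta_i/\pi)(\tilde\Gamma_i-\Gamma_i).$$

Therefore $\tilde\theta_i\le\theta_i$ for $i>l$, so $\tilde\alpha_{l+1}\ge\alpha_{l+1}$. Also $f(u)-f(\tilde u)\ge\alpha_{l+1}|\Gamma_l|=a_lB$.

By (4) and $\tilde\beta_{l+1}\ge0$, we have $\tilde X_l\le a_l-B$. Since $|\tilde X_l|\le\|g(\tilde u)\|$, this gives $\|g(\tilde u)\|\ge(B-a_l)_+$. Thus $\eta^2\ge2a_lB+(B-a_l)_+^2\ge B^2$, which is (6).

*Step 3: the layers where the error is large.* Let $j\in\{0,\dots,d\}$ be the smallest index such that $Z_i>10\eta$ for all $j\le i<d$. By (5), $Y_j\le11\eta$, so we may assume $j<d$.

For $j\le i<d$ we have $\theta_i>0$, and (6) gives $\cos\theta_i\ge-0.1$. Put $\chi_i=Y_{i+1}/Z_i\ge1$. From (5) and $b_{i+1}\ge b_i$,

$$\sum_{i=j}^{d-1}\log\chi_i\le\sum_{i=j}^{d-1}\frac{\delta_i}{2Z_i^2}\le\frac1{200},\qquad\sin\theta_{i+1}\le\chi_i\,\sigma(\theta_i).\tag{7}$$

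Taking $\vartheta=\pi/2$ shows that $\kappa(\theta_i)\ge1/\pi-0.05>0.26$. Hence $\sin\theta_{i+1}<0.98$ and $|\cos\theta_{i+1}|>0.1$. So $\theta_i<\pi/2$ for $j<i<d$. Moreover,

$$Y_d=Y_j\prod_{i=j}^{d-1}\chi_i\Lambda(\theta_i),\qquad\Lambda(\theta)=\frac{\sigma(\theta)}{(1-\theta/\pi)\sin\theta},$$

and $\Lambda(\theta_j)\le C$ because $\cos\theta_j\ge-0.1$.

On $(0,\pi/2]$ the function $\ell=\sin\theta-\sigma(\theta)$ is positive. Near zero, $\ell=\theta^2/(3\pi)+O(\theta^3)$ and $\log\Lambda=2\theta/(3\pi)+O(\theta^2)$. So on the whole interval, for an absolute constant $C_2$,

$$\ell\le C\sin^2\theta,\qquad\log\Lambda\le2\ell/\sin\theta+C_2\ell .$$

Let $\Phi(x)=2\log(x+1/d)+C_2x$. By concavity,

$$\Phi(\sin\theta)-\Phi(\sigma(\theta))\ge\frac{2\ell}{\sin\theta+1/d}+C_2\ell\ge\log\Lambda(\theta)-\frac Cd .$$

By (7), $\Phi(\sin\theta_{i+1})\le\Phi(\sigma(\theta_i))+C\log\chi_i$. The sum therefore telescopes:

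$$\sum_{j<i<d}\log\Lambda(\theta_i)\le\Phi(1)-\Phi(0)+C\le2\log(d+1)+C .$$

This gives $Y_d\le Cd^2\eta$. ∎

#### 5.1.2 Concentration on sparse inputs

Set

$$t=2s(T+1),\qquad q=k+t,\qquad H=dq\log(eP/q),$$

$$\epsilon=c_1^2d^{-18},\qquad\tau=d^2\sqrt\epsilon=c_1d^{-7}.$$

We choose $C_1$ large, then $c_1$ small, and then $C_0$ large. In the lemmas below, $C$ does not depend on these choices. We have $dN\le H\le4C_1d^6N$. So (1) makes $m$ and the widths $n_1,\dots,n_d$ larger than any prescribed constant times $H/\epsilon^2$.

**Lemma 3.** *Let $W$ have $p$ rows and independent $\mathcal N(0,1/p)$ entries, where $CH\le p\le P$. Let $V$ be a subspace of dimension at most $4q$, and put $\epsilon_p=C\sqrt{H/p}$. With probability at least $1-e^{-10H}$, for all $x,x',e,e'\in V$ and all sets $S$ of at most $t$ rows,*

$$\big|\langle D_xWe,D_{x'}We'\rangle-\mathbb E\langle D_xWe,D_{x'}We'\rangle\big|\le\epsilon_p\|e\|\|e'\|,\tag{8}$$

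$$\|(We)_S\|\le\epsilon_p\|e\|.\tag{9}$$

*Proof.* Fix unit vectors $e,e'$, and let $\mathcal D$ be the supremum over $x,x'$ of the left side of (8). The inner product is an average of $p$ independent terms. Each term is an indicator times a copy of $\xi=2\langle w,e\rangle\langle w,e'\rangle$, where $w$ is standard Gaussian. By the Sauer–Shelah lemma, the pair $(D_x,D_{x'})$ takes at most $(ep/4q)^{8q}\le e^{8H}$ values. Symmetrization then gives, for $0<\lambda\le c$,

$$\mathbb Ee^{\lambda p\mathcal D}\le2e^{8H}(\mathbb E\cosh2\lambda\xi)^p\le2e^{8H+C\lambda^2p}.$$

Apply Markov's inequality with $\lambda=\sqrt{H/p}$, and take a union bound over $e,e'$ in a $\frac14$-net of the unit sphere of $V$. Bilinearity gives (8).

For (9), a $t\times4q$ block of $W$ has norm at most $C\sqrt{H/p}$ except with probability $e^{-12H}$. There are at most $e^H$ sets $S$ of size $t$. ∎

The expectations we need are standard (Cho & Saul, 2009; Hand & Voroninski, 2018). For nonzero $x,x'$ at angle $\theta$,

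$$\mathbb E\,W^\top D_x^2W=I,\qquad\mathbb E\,W^\top D_x\phi(Wx')=\Big(1-\frac\theta\pi\Big)x'+\frac{\|x'\|\sin\theta}{\pi\|x\|}\,x .\tag{10}$$

We also use that $\phi(Wx')-\phi(Wx)$ is the average of $D_{x''}W(x'-x)$ over the points $x''$ of the segment from $x$ to $x'$. This turns (8) and (9) into estimates for differences, with errors proportional to $\|x'-x\|$.

Call vectors of $\mathbb R^P$ *compatible* if their deviations are supported in a common set $S$ of $t$ coordinates. Write $\mathbb R^S$ for the vectors whose deviations are supported in $S$, with $z$ arbitrary. For $u\in\mathbb R^S$, the subspace $J_i(u)\mathbb R^S$ has dimension at most $q$ and contains $h_i(u)=J_i(u)u$.

There are at most $(eP/q)^q$ sets $S$. Given $S$ and the earlier activation patterns, the next layer has at most $(eP/q)^q$ patterns. So there are at most $e^{2H}$ such subspaces in layer $i$. Let $\mathcal V_i$ be the family of sums of two of them. It has at most $e^{4H}$ members and depends only on $W_1,\dots,W_i$.

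Condition on the earlier layers, and apply Lemma 3 to $W_{i+1}$ and each $V\in\mathcal V_i$. Apply the usual singular value bounds to $A$ on each $V\in\mathcal V_d$. Except with probability $Cde^{-2H}$, the estimates (8) and (9) hold with error $\epsilon$ in all these cases, and

$$|\langle Ae,Ae'\rangle-\langle e,e'\rangle|\le\epsilon\|e\|\|e'\|\qquad(e,e'\in V\in\mathcal V_d).\tag{11}$$

We work on this event from now on.

**Lemma 4.** *Let $u,u^*,w$ be compatible, with $z,z^*\neq0$. Then:*

1. *$\|AJ_d(u)w\|\le2\|w\|$. Both $\|G(u)-G(u^*)\|$ and $\|AG(u)-AG(u^*)\|$ are at most $2\|\Delta\|$.*
2. *$\big|\langle AJ_d(u)w,AG(u)-AG(u^*)\rangle-\langle w,g(u)\rangle\big|\le C\tau\|w\|\|\Delta\|$.*
3. *$\big|\,\|AG(u)-AG(u^*)\|^2-2f(u)\big|\le C\tau\|\Delta\|^2$.*

*By continuity, part 3 and the distance bounds in part 1 also hold when $z$ or $z^*$ vanishes.*

*Proof.* Write $\dot h_i=J_i(u)w$, $h_i^*=h_i(u^*)$ and $e_i=h_i-h_i^*$. If $h_i\neq0$, then (8)–(10) give

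$$\|\dot h_{i+1}\|^2=(1\pm3\epsilon)\big(\|\dot h_i\|^2+\|w_{i+1}\|^2\big).$$

Taking $w=u$ shows by induction that every $h_i$ is nonzero. Hence $\|\dot h_i\|^2=(1\pm Cd\epsilon)\|w_{\le i}\|^2$. In particular, $\hat a_i=\|h_i\|$ and $\hat b_i=\|h^*_i\|$ equal $a_i$ and $b_i$ up to factors $1\pm Cd\epsilon$. By polarization,

$$\big|\langle\dot h_i,h_i\rangle/\hat a_i-\langle w_{\le i},u_{\le i}\rangle/a_i\big|\le Cd\epsilon\|w\|.\tag{12}$$

Along a segment, $h_i$ is piecewise linear, and its derivative is given by $J_i$ at all but finitely many points. Integration gives $\|e_i\|\le(1+Cd\epsilon)\|\Delta\|$. Together with (11), this proves part 1.

Next put $\hat\Gamma_i=\langle h_i,h_i^*\rangle=\hat a_i\hat b_i\cos\hat\theta_i$. By (8)–(10),

$$\hat\Gamma_{i+1}=\mathcal K(\hat a_i\hat b_i,\hat\Gamma_i)+\langle u_{i+1},u^*_{i+1}\rangle+O(\epsilon a_{i+1}b_{i+1}).$$

Since $\mathcal K$ is 1-Lipschitz in each argument and $a_ib_i$ is nondecreasing, we get $|\hat\Gamma_i-\Gamma_i|\le Cd^2\epsilon\,a_ib_i$. The function $\arccos$ is $\frac12$-Hölder, so

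$$|\hat\theta_i-\theta_i|\le Cd\sqrt\epsilon .\tag{13}$$

Let $\hat s_i=\langle\dot h_i,e_i\rangle$ and $\Omega(a,b,\theta)=(a\theta-b\sin\theta)/\pi$. Apply (8) and (9) in their form for differences, and evaluate the expectation by (10). This gives

$$\hat s_{i+1}=\Big(1-\frac{\hat\theta_i}\pi\Big)\hat s_i+\Omega(\hat a_i,\hat b_i,\hat\theta_i)\frac{\langle\dot h_i,h_i\rangle}{\hat a_i}+\langle w_{i+1},\Delta_{i+1}\rangle+O(\epsilon\|w\|\|\Delta\|).$$

Define $s_0=\hat s_0$ and

$$s_{i+1}=\Big(1-\frac{\theta_i}\pi\Big)s_i+\Omega(a_i,b_i,\theta_i)\frac{\langle w_{\le i},u_{\le i}\rangle}{a_i}+\langle w_{i+1},\Delta_{i+1}\rangle .$$

The numbers $M_i=\langle w_{\le i},u_{\le i}\rangle-s_i$ satisfy $M_0=\langle w_0,u_0^*\rangle$ and

$$M_{i+1}=\Big(1-\frac{\theta_i}\pi\Big)M_i+\frac{b_i\sin\theta_i}{\pi a_i}\langle w_{\le i},u_{\le i}\rangle+\langle w_{i+1},u^*_{i+1}\rangle .$$

Unrolling this recursion shows that $s_d=\langle w,g(u)\rangle$.

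To compare $\hat s_i$ with $s_i$, note that $(a+b)\theta\le\pi(a^2+b^2-2ab\cos\theta)^{1/2}$. By Lemma 1 and the bound on $e_i$, both $(a_i+b_i)\theta_i$ and $(a_i+b_i)\hat\theta_i$ are at most $C\|\Delta\|$. Also $|a_i-b_i|\le\|\Delta\|$. So both values of $\Omega$ are $O(\|\Delta\|)$.

Replacing $\hat a_i,\hat b_i$ by $a_i,b_i$ changes $\Omega$ by at most $Cd\epsilon\|\Delta\|$. Between $\theta_i$ and $\hat\theta_i$ we have $|\partial_\theta\Omega|\le|a_i-b_i|+b_i\theta\le C\|\Delta\|$. Using (12), (13) and $|\hat s_i|\le4\|w\|\|\Delta\|$, we conclude that

$$|\hat s_{i+1}-s_{i+1}|\le|\hat s_i-s_i|+Cd\sqrt\epsilon\,\|w\|\|\Delta\| .$$

Summing over $i$ and applying (11) proves part 2.

For part 3, integrate part 2 with $w=\Delta$ along the segment from $u^*$ to $u$. Since $\Gamma_d$ is convex, $\langle\Delta,g\rangle$ is the derivative of $f$ almost everywhere on the segment. ∎

Put $\varphi(u)=\sqrt{2f(u)}$. Part 3 and Lemma 1 show that compatible $u,u^*$ satisfy

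$$\|AG(u)-AG(u^*)\|=(1\pm Cc_1d^{-4})\,\varphi(u),\qquad\|\Delta\|\le Cd^{3/2}\|AG(u)-AG(u^*)\| .\tag{14}$$

#### 5.1.3 Gaussian complexity of dense deviations

The next lemma is the direction of Gordon's min-max comparison that requires no convexity (see also Thrampoulidis et al., 2015).

**Lemma 5.** *Let $W\in\mathbb R^{p\times p'}$, $\xi\in\mathbb R^p$ and $\zeta\in\mathbb R^{p'}$ have independent $\mathcal N(0,1/p)$ entries. For every $\sigma$-compact set $Q\subset\mathbb R^{p'}\times\mathbb R^p$,*

$$\mathbb P\big[\exists(e,b)\in Q:We=b\big]\le2\,\mathbb P\big[\exists(e,b)\in Q:\big\|b-\|e\|\xi\big\|\le\langle\zeta,e\rangle\big].$$

*Proof.* We use the following theorem of Gordon (1985). Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian arrays whose covariances agree within each row $i$. Suppose that between different rows the covariances of $X$ are at most those of $Y$. Then, for any reals $\lambda_{ij}$, the variable $\min_i\max_j(Y_{ij}-\lambda_{ij})$ stochastically dominates $\min_i\max_j(X_{ij}-\lambda_{ij})$. By finite approximation, this extends to continuous processes on compact index sets.

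We may assume that $Q$ is compact. Index rows by $(e,b)\in Q$ and columns by unit vectors $o\in\mathbb R^p$. Let $\gamma_0\sim\mathcal N(0,1/p)$ be independent of $W$, and take

$$X=\|e\|\langle\xi,o\rangle-\langle\zeta,e\rangle,\qquad Y=\langle o,We\rangle+\|e\|\gamma_0,\qquad\lambda=\langle o,b\rangle .$$

The covariance of $Y$ minus that of $X$ is $(1-\langle o,o'\rangle)(\|e\|\|e'\|-\langle e,e'\rangle)/p$. This is nonnegative and vanishes within rows.

If $We=b$ for some $(e,b)\in Q$ and $\gamma_0\le0$, the min-max for $Y$ is nonpositive. The min-max for $X$ is nonpositive exactly on the event on the right side of the lemma. ∎

**Lemma 6.** *Let $W$ be as in Lemma 3, with $\epsilon_p\le\epsilon$. Let $E$ be a compact set containing $0$, and put $R=\mathrm{rad}(E)$. Let $\mathcal V$ be a family of at most $e^{4H}$ subspaces of dimension at most $2q$. With probability at least $1-e^{-2H}$, the set*

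$$E'=\{\phi(W(x+e))-\phi(Wx):\ x\in V\in\mathcal V,\ e\in E\}$$

*satisfies*

$$\mathrm{rad}(E')\le(1+C\epsilon)R+C\epsilon\,\mathcal G(E)/\sqrt H,\qquad\mathcal G(E')\le(1+C\epsilon)\,\mathcal G(E)+CR\sqrt H .$$

*Proof.* We may assume $R>0$. Put $\varrho=(\mathcal G(E)+5R\sqrt H)/\sqrt p$, and let $\gamma\sim\mathcal N(0,I_p/p)$ be independent of $W$. Call a vector $\psi\in\mathbb R^p$ *good* if

$$\|\psi\|\le(1+\epsilon_p)R+\sqrt2\varrho\qquad\text{and}\qquad\langle\gamma,\psi\rangle\le(1+\epsilon_p)\varrho+\epsilon_pR .$$

Fix $V\in\mathcal V$, and write $e=e^V+e^\perp$ for the orthogonal decomposition along $V$. Condition on $\gamma$ and $W|_V$. Let $Q$ consist of the pairs $(e^\perp,b)$, with $e\in E$, such that

$$\psi=\phi(Wx+We^V+b)-\phi(Wx)$$

fails to be good for some $x\in V$. This set is $\sigma$-compact. We apply Lemma 5 to $W|_{V^\perp}$, which replaces $b=We^\perp$ by $b=\|e^\perp\|\xi+\delta$ with $\|\delta\|\le\langle\zeta,e^\perp\rangle$. Projections do not increase $\mathcal G$. So by Gaussian concentration, $\sup_e\langle\zeta,e^\perp\rangle\le\varrho$ except with probability $e^{-12H}$.

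Now average over $\gamma$ and $W|_V$. The map $\widetilde W(x,\alpha,\beta)=Wx+\alpha\xi+\beta\gamma$ is a Gaussian matrix on $V\oplus\mathbb R^2$, so it satisfies (8) except with probability $e^{-10H}$. Use $D_x^2=\sqrt2D_x$ and integrate along segments. For all $x_0,x_1,o\in V\oplus\mathbb R^2$ we get

$$\|\phi(\widetilde Wx_1)-\phi(\widetilde Wx_0)\|\le(1+\epsilon_p)\|x_1-x_0\|,\tag{15}$$

$$\big\langle\widetilde Wo,\phi(\widetilde Wx_1)-\phi(\widetilde Wx_0)\big\rangle\le\frac{\langle o,x_1-x_0\rangle}{\sqrt2}+\epsilon_p\|o\|\|x_1-x_0\|.\tag{16}$$

Take $x_0=(x,0,0)$, $x_1=(x+e^V,\|e^\perp\|,0)$ and $o=(0,0,1)$. Then

$$\psi=\phi(\widetilde Wx_1+\delta)-\phi(\widetilde Wx_0),\qquad\|x_1-x_0\|\le R,\qquad\widetilde Wo=\gamma .$$

The required bound on $\|\psi\|$ follows from (15).

The slopes of $\phi$ lie in $[0,\sqrt2]$. So for any real $a$ and $\mu>0$, each coordinate satisfies

$$\gamma_i\big[\phi(a+\delta_i)-\phi(a+\mu\gamma_i)\big]\le\sqrt2\,(\gamma_i\delta_i-\mu\gamma_i^2)_+\le\frac{\sqrt2\,\delta_i^2}{4\mu}.$$

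Sum over $i$ with $a=(\widetilde Wx_1)_i$, and apply (16) to the pair $x_0$, $x_1+\mu o$. This gives

$$\langle\gamma,\psi\rangle\le\frac{\sqrt2\,\varrho^2}{4\mu}+\frac\mu{\sqrt2}+\epsilon_p(\mu+R).$$

For $\mu=\varrho/\sqrt2$ the first two terms add up to $\varrho$. Hence $\psi$ is good.

By Lemma 5 and a union bound over $V$, all of $E'$ is good except with probability $4e^{-6H}$ over $(W,\gamma)$. By Markov's inequality, for all $W$ outside a set of probability $8e^{-6H}$, this happens with probability at least $\frac12$ over $\gamma$. For such $W$, the radius bound holds, and the median of $\sup_{\psi\in E'}\langle\sqrt p\,\gamma,\psi\rangle$ is at most $(1+\epsilon_p)\sqrt p\,\varrho+CR\sqrt H$. By Gaussian concentration, the mean exceeds the median by at most $C\,\mathrm{rad}(E')$. ∎

**Lemma 7.** *Except with probability $Cde^{-2H}$, the following holds for every $u\in\Sigma_t$ and every $w\in\mathbb R^P$ with $w_0=0$:*

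$$\|G(u+w)-G(u)\|+\|AG(u+w)-AG(u)\|\le Cd\,\max\big(\|w\|_2,\|w\|_1/\sqrt t\big).$$

*Proof.* By positive homogeneity, we may take $w$ in

$$\mathcal B=\{w:\ w_0=0,\ \|w\|_2\le1,\ \|w\|_1\le\sqrt t\}.$$

This set satisfies $\mathcal G(\mathcal B)\le C\sqrt{t\log(eP/t)}\le C\sqrt H$ (Plan & Vershynin, 2013). Let $E_i$ be the closure of $\{h_i(u+w)-h_i(u):u\in\Sigma_t,\ w\in\mathcal B\}$. It is bounded and depends only on $W_1,\dots,W_i$. Put $R_i=\mathrm{rad}(E_i)$ and $\omega_i=\mathcal G(E_i)/\sqrt H$, so that $R_0=\omega_0=0$.

Apply Lemma 6 conditionally, with $E=E_i$ and $\mathcal V=\mathcal V_i$, and then add the block $w_{i+1}$. We get

$$R_{i+1}\le(1+C\epsilon)R_i+C\epsilon\omega_i+1,\qquad\omega_{i+1}\le(1+C\epsilon)\omega_i+CR_i+C .$$

Since $\epsilon\le d^{-2}$, the numbers $U_i=R_i+\omega_i/d$ satisfy $U_{i+1}\le(1+C/d)U_i+C$. Hence $R_d\le Cd$ and $\omega_d\le Cd^2$.

For Gaussian $A$, Chevet's inequality and Gaussian concentration give

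$$\sup_{e\in E_d}\|Ae\|\le CR_d+C(\omega_d+R_d)\sqrt{H/m}\le Cd,$$

except with probability $e^{-2H}$. ∎

The failure probabilities of Sections 5.1.2 and 5.1.3 add up to at most $Cde^{-2H}$. This is below $e^{-N}$ when $C_1$ is large. On the remaining event, the proofs of both theorems are deterministic.

#### 5.1.4 Proof of Theorem 1

First let $u^*\in\Sigma_s$, and put $\nu=\|y-AG(u^*)\|$. For fixed $y$ the claimed bound is continuous in $z^*$, so we may assume $z^*\ne0$. Each inner step adds at most $2s$ coordinates to the support. Therefore every iterate and every candidate is compatible with $u^*$.

*One step.* Let $u$ be an iterate with $z\ne0$, and let $\tilde u$ be the flip given by Lemma 2. Write

$$x=\tilde u-\nabla F(\tilde u)=u'+\xi,\qquad u'=\tilde u-g(\tilde u).$$

By the formula for $g$, the deviations of $u'$ are supported in $\mathrm{supp}(v)\cup\mathrm{supp}(v^*)$.

Let $L$ be the set of the $2s$ deviation coordinates outside $\mathrm{supp}(v)$ on which $|x|$ is largest. Let $S$ consist of the latent coordinates together with $\mathrm{supp}(v)\cup\mathrm{supp}(v^*)\cup L$. It contains at most $t$ deviation coordinates. By parts 1 and 2 of Lemma 4, Lemma 1, and $f(\tilde u)\le f(u)$,

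$$\|\xi_S\|\le C\tau\|\tilde u-u^*\|+2\nu\le C\tau d^{3/2}\varphi(u)+2\nu=:\mathcal E .$$

At least $s$ coordinates of $L$ lie outside $\mathrm{supp}(v^*)$. On these, $|\xi_i|=|x_i|\ge\lambda$, so $\lambda\le\mathcal E/\sqrt s$. The candidate $u^+$ built from $\tilde u$ is supported in $S$. Hence

$$\|u^+-u'\|\le\mathcal E+\lambda\sqrt t\le C\sqrt T\,\mathcal E .$$

Now (3), applied at $\tilde u$, and Lemma 2 give

$$\varphi(u^+)^2\le\big(1-c_0d^{-4}+CT\tau^2d^3\big)\varphi(u)^2+CT\nu^2 .$$

Here $T\tau^2d^3=C_1c_1^2d^{-6}$. Taking $c_1$ small and using (14), we obtain

$$\mathrm{res}(u^+)\le\big(1-c_0d^{-4}/8\big)\mathrm{res}(u)+C\sqrt T\,\nu .$$

The selected candidate has a residual no larger than that of $u^+$.

If $z=0$, step (a) multiplies the residual by at most $1+2/T$, by part 1 of Lemma 4. It makes $z$ nonzero unless the residual is zero. If the residual is zero, the unflipped candidate equals $u$ and the residual stays zero. So for $C_1\ge32/c_0$, every inner step satisfies

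$$\mathrm{res}(u_{\mathrm{new}})\le\big(1-c_0d^{-4}/16\big)\mathrm{res}(u)+C\sqrt T\,\nu .$$

*One round.* At the start of round $j$ the residual is at most $2\|u^{(j)}-u^*\|+\nu$. After $T$ steps, (14) gives

$$\|u-u^*\|\le Cd^{3/2}e^{-c_0C_1d/16}\,\|u^{(j)}-u^*\|+Cd^{3/2}d^4\sqrt T\,\nu .$$

The point $u_{[s]}$ is a nearest point of $\Sigma_s$ to $u$, so pruning at most doubles this distance. For large $C_1$ we conclude that

$$\|u^{(j+1)}-u^*\|\le\tfrac12\|u^{(j)}-u^*\|+Cd^8\nu .$$

Iterating, and using part 1 of Lemma 4 for the images, proves the theorem when $u^*\in\Sigma_s$.

*General $u^*$.* Apply the sparse case to $u^*_{[s]}$. We have $\|u^*-u^*_{[s]}\|\le\mathrm{tail}_s(u^*)$, and Lemma 7 gives

$$\|G(u^*)-G(u^*_{[s]})\|+\|AG(u^*)-AG(u^*_{[s]})\|\le Cd\,\mathrm{tail}_s(u^*).\tag{17}$$

The triangle inequality completes the proof. ∎

#### 5.1.5 Proof of Theorem 2

Let $u^\circ=u^*_{[s]}$ and $w=u-u^\circ$. Split $w=w'+w''$, where $w'$ keeps the latent block and the $t/2$ largest deviation entries. Then $u^\circ+w'$ is compatible with $u^\circ$, and

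$$\max\big(\|w''\|_2,\|w''\|_1/\sqrt t\big)\le\sqrt{2/t}\,\|v-v^\circ\|_1 .$$

Apply (14) to $w'$, and apply Lemma 7 to $w''$ at the point $u^\circ+w'$. This gives

$$\|w\|\le Cd^{3/2}\|AG(u)-AG(u^\circ)\|+Cd^{5/2}\,\frac{\|v-v^\circ\|_1}{\sqrt t}.$$

Since $t\ge C_1d^5s$, the last term is at most $\|v-v^\circ\|_1/(4\sqrt s)$ when $C_1$ is large.

We finish with the cone argument of Candès et al. (2006). Let $S=\mathrm{supp}(v^\circ)$. From $\|v\|_1\le\|v^*\|_1$ we get

$$\|v_{S^c}\|_1\le\|(v-v^\circ)_S\|_1+\|v^*-v^\circ\|_1 .$$

Hence $\|v-v^\circ\|_1\le2\sqrt s\,\|w\|+\sqrt s\,\mathrm{tail}_s(u^*)$. Substitute this bound, absorb $\|w\|/2$ into the left side, and use (17). This proves the stated inequality, and with it the uniqueness of the $\ell_1$ minimizer. Uniqueness of the $\ell_0$ minimizer follows from (14). ∎

#### 5.1.6 Proof of Proposition 1

Let $u^*$ vanish except for $s$ entries of $v_1^*$, each equal to $1/\sqrt s$. Then $\|v^*\|_1=\sqrt s$. Let $u=(z,0)$ for a fixed unit vector $z$.

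For this pair, $a_i=b_i=1$ when $i\ge1$. Also $\theta_1=\pi/2$ and $\cos\theta_{i+1}=\kappa(\theta_i)$. The lower bound in (2) gives $f(u)=1-\cos\theta_d\le C/d^2$. By (14) with the identity as measurement matrix, $\|G(u^*)-G(u)\|\le C/d$ except with probability $e^{-N}$. So $b=A(G(u^*)-G(u))$ has norm at most $C/d$, except with a further probability $e^{-cm}$.

We now use the $\ell_1$-quotient property of Gaussian matrices (Wojtaszczyk, 2010; Foucart & Rauhut, 2013, Chapter 11). If $n\ge2m$, then with probability at least $1-e^{-cm}$, every $b\in\mathbb R^m$ equals $Av_d$ for some $v_d$ with

$$\|v_d\|_1\le C\sqrt{m/\log(n/m)}\,\|b\| .$$

The point $(z,0,\dots,0,v_d)$ then has the same measurements as $u^*$. Its deviations have $\ell_1$ norm at most $Cd^{-1}\sqrt{m/\log(n/m)}$. This is less than $\sqrt s$ when the constant $c$ in the hypothesis is small. ∎
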